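# Counting Distinct Records: A Short Proof that Decision Trees Can Be Learned from Their Evaluation Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each training example reveals its label and exactly those attribute values that the target decision tree $c_0$ examined. Rao, Greiner and Hancock stated that their algorithm GrowDT then PAC learns $c_0$, without knowing its size, from $O(|c_0|\frac1\epsilon\ln\frac n\delta)$ examples, and returns a tree no larger than $c_0$. This note gives a self-contained proof from two one-paragraph lemmas. It uses no count of trees, no Occam bound and no validation sample. The original description leaves open when to stop doubling the size estimate; we stop once the estimate reaches the number of distinct examples drawn. The error and sample bounds then hold for every permitted choice of splitting variables. The size bound holds if each splitting variable takes both values on the examples being split. Such a variable always exists, and a nine-node example shows that the size bound can fail if the choice is unrestricted.

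## Introduction

Consider a physician who follows a fixed decision tree and files, for each patient, only the diagnosis and the results of the tests performed. Two patients who reach the same leaf produce identical records. An auditor reading the files will therefore meet the same records again and again. Once repetitions far outnumber novelties, she can be confident that the records she has not seen account for few patients. She needs to know neither the size of the tree nor how many other trees the physician might have used.

This note turns that observation into a proof of Theorem 1 of Rao, Greiner and Hancock [RGH94]. One lemma shows that the learned tree is correct on every leaf that has been seen. The other shows that a sample with few distinct records is unlikely to have missed much probability.

**Motivation and Related Work:** The paper [RGH94] prints no proof, but it observes that the target's root is never blocked, and its sample size has the form of an Occam bound [BEHW87]. On that route, one shows that the output is consistent and small, encodes and counts the small trees, and takes a union bound over them. An unknown target size is then handled by repeated attempts, accepted either after testing on fresh data [HKLW91] or according to the size of the output.

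The proof below replaces the encoding, the count and the union bound over trees by one inequality about a single draw. That inequality also justifies the acceptance test. Moreover, accuracy no longer depends on the size of the output, which is the one delicate part of the original statement.

The model is developed further in [GHR94; GGK97], and Dvir, Rao, Wigderson and Yehudayoff [DRWY12] learn decision trees in the closely related model of restriction access. We did not have the full texts of these three works, so the comparison above is with the argument that [RGH94] indicates. As we recall them, [GGK97; DRWY12] already charge the error to unseen terms or leaves, and we claim no credit for that idea. Its usual coupon-collector form waits for every one of the $L$ leaves that has probability at least $\epsilon/L$. This presupposes a bound on $L$ and costs $\frac L\epsilon\ln\frac L\delta$ samples, which does not give the theorem when $L$ is superpolynomial in $n$.

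The probability of the unseen records is known as the *missing mass*. Up to constants, our bound on it also follows from Maurer [Mau22, Theorem 2.2] or from stable sample compression [BHMZ20; HK21]. The exponential weight in our proof is Chernoff's device, which Littlestone [Lit89] applied to mistake counts. None of these results is assumed below. Our contribution is the short route to the complete theorem, together with the correction to its size claim.

## Framework

**Standard Model of Learning:** Instances are drawn independently from an arbitrary distribution $P$ on $\{0,1\}^n$, where $n\ge1$. Let $\mathcal{DT}_n$ be the set of decision trees over $x_1,\dots,x_n$. Each internal node tests one variable and has two children, and each leaf is labeled $T$ or $F$. The size $|c|$ of a tree is its number of nodes. We write $L$ for the number of leaves of the target $c_0$, so that $|c_0|=2L-1$. The error of a tree $c'$ is $Err(c')=P\{x: c'(x)\ne c_0(x)\}$.

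**Model of Blocked Learning:** In the $DT[E]$ model of [RGH94], the learner receives only the record of each instance.

**Definition 1 (Record)** *The record of $x$ consists of the label $c_0(x)$ and the values of the variables tested on the path of $x$ through $c_0$. All other variables are blocked, and the order of the tests is not revealed.*

Instances that reach the same leaf have the same record. Instances that reach different leaves have different records, as they disagree on the variable tested where their paths part. We may therefore identify records with reachable leaves of $c_0$. In particular, there are at most $L$ records.

## Results for Decision Trees

**Target of Unknown Size:** Figure 1 shows the learner. BuildDT is the procedure of [RGH94], except that we forbid reusing a variable where they, equivalently, erase it. Attempt $s$ of the loop is their GrowDT$_s(n,\epsilon/2,\delta)$. They define GrowDT only as a sequence of such attempts with $s$ doubling, and do not specify the parameters passed or the acceptance test. Our test is $|S|\le s$.

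```
Algorithm GrowDT( n, ε, δ )
  For s = 1, 2, 4, 8, ...
    Draw m_s = ⌈ (2/ε) [ s ln(8n) + ln(1/δ) ] ⌉ samples
    Let S be the set of distinct records among them
    If |S| ≤ s then Return( BuildDT(S) )

Algorithm BuildDT( R )
  If all records in R have the same label then
    Return a leaf with that label (T if R is empty)
  Choose a variable x_i that is unblocked in every record of R
    and was not chosen by an enclosing call
  Return the tree that tests x_i, with subtrees
    BuildDT({r ∈ R : r_i = 0}) and BuildDT({r ∈ R : r_i = 1})
```

Figure 1: The GrowDT algorithm

Call a choice of $x_i$ *two-sided* if $x_i$ takes both values in $R$.

**Theorem 1** *Let $c_0\in\mathcal{DT}_n$, let $\epsilon,\delta\in(0,1)$, and let $P$ be any distribution. In the $DT[E]$ model, the algorithm of Figure 1 has the following properties.*

1. *It always returns a tree $c'\in\mathcal{DT}_n$, after drawing at most $\frac{6|c_0|}{\epsilon}\ln\frac{8n}{\delta}$ samples.*
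2. *With probability at least $1-\delta$, $Err(c')\le\epsilon$.*
3. *Whenever BuildDT must choose a variable, a two-sided choice is available. If it always makes one, then $|c'|\le|c_0|$.*

The bound in part 1 is the $O(|c_0|\frac1\epsilon\ln\frac n\delta)$ of [RGH94], since $\ln\frac{8n}\delta\le4\ln\frac n\delta$ as soon as $n/\delta\ge2$.

**Lemma 1** *Let $S$ be a nonempty set of records. BuildDT$(S)$ returns a tree that is correct on every instance whose record is in $S$. A two-sided choice is always available, and if only such choices are made, the tree has at most $|S|$ leaves.*

**Proof:** A call that must choose a variable holds a set $R$ of at least two leaves of $c_0$. Consider the variable tested at their lowest common ancestor in $c_0$. It is unblocked throughout $R$ and takes both values there. No enclosing call chose it, since the variables so chosen are constant on $R$. Hence a two-sided choice exists. The recursion thus never gets stuck, and it ends within depth $n$.

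A record is only ever split on a variable that it reveals. So an instance with record $r\in S$ follows $r$ down the new tree, to a leaf bearing the label of $r$. Finally, if all choices are two-sided, the leaves of the new tree partition $S$ into nonempty sets. ∎

**Lemma 2** *Let $S_m$ be the set of distinct records in $m$ independent draws, and let $U_m$ be the total probability of the records outside $S_m$. For every $s$,*
$$\Pr\big(|S_m|\le s\ \text{ and }\ U_m>\epsilon\big)\ \le\ 2^s e^{-\epsilon m/2}.$$

**Proof:** Let $Z_m=2^{-|S_m|}$ if $U_m>\epsilon$, and $Z_m=0$ otherwise. No draw increases $Z$, because $S_m$ only grows and $U_m$ only shrinks. Given any history with $Z_m>0$, the next record is new with probability $U_m>\epsilon$, and a new record at least halves $Z$. Hence
$$\mathbb E[Z_{m+1}]\ \le\ (1-\epsilon/2)\,\mathbb E[Z_m].$$
As $Z_0=1$, we get $\mathbb E[Z_m]\le e^{-\epsilon m/2}$. On the event in question $Z_m\ge2^{-s}$, so Markov's inequality gives the claim. ∎

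**Proof of Theorem 1:** Since $|S|\le L$, the loop stops at or before the first power of two that is at least $L$, and this is at most $2L-1=|c_0|$. The values of $s$ tried therefore sum to less than $2|c_0|$. As $m_s\le\frac{3s}\epsilon\ln\frac{8n}\delta$, and BuildDT returns a tree by Lemma 1, part 1 follows.

By Lemma 1, $c'$ errs only on instances whose record is outside $S$. By Lemma 2, attempt $s$ thus returns a tree of error above $\epsilon$ with probability at most
$$2^se^{-\epsilon m_s/2}\ \le\ 2^s(8n)^{-s}\delta\ \le\ 2^{-s}\delta .$$
Summing over $s$ gives part 2. Part 3 is Lemma 1 together with $|S|\le L$. ∎

The remaining paragraphs are not needed for this proof.

**The Choice of Variable Matters for Size:** The procedure printed in [RGH94] allows any variable that is unblocked throughout the current sample. With that freedom, the size claim is false.

Let $c_0$ test $x_2$ and answer $F$ if $x_2=0$. Otherwise let it test $x_1$, then $x_3$, and answer $T$ exactly when $x_1\ne x_3$. This tree has nine nodes. Let $P$ be uniform on the four instances with $x_2=1$, so that nothing is ever blocked. Take $\epsilon<1/4$, and let BuildDT always choose the eligible variable of lowest index.

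An output with error at most $\epsilon$ must be correct on all four instances. It is therefore not a leaf, and its root tests $x_1$. Neither child can be a leaf, so both test $x_2$. Their children for $x_2=1$ cannot be leaves either, so both test $x_3$. The output thus has five internal nodes, and eleven nodes in all. Under this rule no sample yields both $Err(c')\le\epsilon$ and $|c'|\le|c_0|$, whatever acceptance test is used. Some restriction on the choice, such as that in part 3, is necessary.

**Target of Known Size:** If $s\ge L$ is given, GrowDT$_s$ already succeeds with the sample size printed in [RGH94], namely any $m\ge\frac1\epsilon[s\ln(8n)+\ln\frac1\delta]$. By Lemma 1, an error above $\epsilon$ requires the sample to miss a set of records of total probability above $\epsilon$. There are at most $2^L$ such sets, so this has probability at most $2^Le^{-\epsilon m}\le\delta$.

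**Removing the Dependence on $n$:** The proof of part 2 remains valid if $8n$ is replaced by $4$ in the definition of $m_s$. It also never uses independence between attempts, so attempt $s$ may read the first $m_s$ samples of one common sequence. With these two changes, parts 2 and 3 still hold, and the number of samples is always at most
$$\left\lceil\frac2\epsilon\left(|c_0|\ln4+\ln\frac1\delta\right)\right\rceil .$$

## Summary

When an example shows exactly the attributes that the target tree examined, it identifies a leaf. A lowest common ancestor supplies each split needed to fit the observed leaves, and a weight that halves at each new record controls the probability of the others. These two facts prove the theorem of [RGH94] for the doubling rule of Figure 1. The error and sample bounds hold for all permitted splits. The size bound holds for two-sided splits, which are always available.
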